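# Feasible Queries and the Price of Budget-Free Memory in Streaming Submodular Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent single-pass algorithms maximize a monotone submodular function under a knapsack constraint with memory that depends on the largest cardinality $k$ of a feasible set, but not on the budget $B$. The best of them has the optimal ratio $1/2-\epsilon$. We show that this is impossible without evaluating the objective on sets that exceed the budget. Our lower bounds hold for randomized single-pass algorithms that query only feasible sets of stored elements, already for $k=4$ and integer costs. Any fixed ratio above $9/19$ requires storing $\Omega(\log B)$ elements. For small $\epsilon$ and large $\epsilon\log B$, the ratio $1/2-\epsilon$ requires $(\epsilon\log B)^{\Omega(1/\epsilon)}$ elements. For $k\le4$ we give a deterministic feasible-query algorithm that matches the second bound up to the constant in the exponent. For $k\le 3$ its memory is independent of $B$.

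**Keywords:** streaming algorithm, submodular maximization, knapsack constraint, space lower bound

## 1 Introduction

Selecting a representative subset of a data stream is commonly modeled as monotone submodular maximization subject to a knapsack constraint (the **SMKC** problem). For years, the memory of single-pass algorithms for this problem grew with the budget $B$ [7, 9]. The OneStream algorithm of [1] removed this dependence. It has ratio $1/8-\epsilon$, makes $O(n)$ queries on a stream of length $n$, and stores $O(k\log\frac1\epsilon)$ elements. Hajiaghayi, Mittal and Monemizadeh [5] have since reached $1/2-\epsilon$ with $O_\epsilon(n)$ queries and $O_\epsilon(k)$ memory. This ratio is optimal even for a cardinality constraint [4].

OneStream avoids $B$ by comparing each arrival with a "cumulative set" that can cost several times the budget. It therefore evaluates the objective on infeasible sets. Such values are unavailable when a set is evaluated by deploying it, for example by running a campaign.

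For other constraints, infeasible queries are not needed to reach $1/2-\epsilon$. Feasible queries suffice with $O(k/\epsilon)$ memory under a cardinality constraint [10], and with memory depending only on $k$ and $\epsilon$ under any matroid [8]. This raises two questions:

- Can OneStream be replaced by an algorithm that queries only feasible sets, keeps its memory independent of $B$, and has ratio $1/2-\epsilon$?
- If not, how must the memory grow with $B$?

### 1.1 Our Contributions

We consider single-pass *feasible-query algorithms* in the element-store model of [8], with integer costs (Section 3). The lower bounds allow randomization, unlimited computation and unlimited side memory.

- **The first answer is no.** For $k=4$, ratio $9/19+\delta$ requires storing $\Omega(\delta\log B)$ elements (Theorem 4.4). So memory bounded by any function of $k$ and $\epsilon$ gives ratio at most $9/19<0.474$. To our knowledge, this is the first single-pass hardness below $1/2$ for the SMKC problem with feasible value queries. It separates this oracle from the unrestricted one, and under this oracle it separates knapsacks from matroids of the same rank.
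- **No fixed power of $\log B$ suffices for all $\epsilon$.** For $k=4$, $\epsilon\le1/300$ and $\epsilon\log B$ above an absolute constant, ratio $1/2-\epsilon$ requires $(\epsilon\log B)^{\Omega(1/\epsilon)}$ elements (Theorem 5.3).
- **This growth rate is correct for $k=4$.** For $k\le4$, a deterministic algorithm achieves $1/2-\epsilon$ in space $(2+\epsilon\log B)^{O(1/\epsilon)}$. For $k\le3$, space $\mathrm{poly}(1/\epsilon)$ suffices (Theorem 6.4), so four is the smallest cardinality at which the budget matters.

**Table 1: Single-pass bounds for the SMKC problem.**

| Queries | Reference | Instances | Ratio | Space |
|---|---|---|---|---|
| unrestricted | [1] | all | $1/8-\epsilon$ | $O(k\log\frac1\epsilon)$ |
| unrestricted | [5] | all | $1/2-\epsilon$ | $O_\epsilon(k)$ |
| feasible | Theorem 4.4 | $k=4$ | $9/19+\delta$ | $\Omega(\delta\log B)$ |
| feasible | Theorem 5.3 | $k=4$, small $\epsilon$, large $\epsilon\log B$ | $1/2-\epsilon$ | $(\epsilon\log B)^{\Omega(1/\epsilon)}$ |
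| feasible | Theorem 6.4 | $k\le4$ | $1/2-\epsilon$ | $(2+\epsilon\log B)^{O(1/\epsilon)}$ |
| feasible | Theorem 6.4 | $k\le3$ | $1/2-\epsilon$ | $\mathrm{poly}(1/\epsilon)$ |

### 1.2 Challenges and Techniques

The usual lower bounds hide each optimal element among many look-alikes [4, 8, 11]. This alone cannot go below $1/2$, because an algorithm can keep a look-alike in place of each optimal element. We make the useful look-alikes slightly too expensive.

Our stream begins with many blocks of decreasing cost. The cost of a later batch then reveals, too late, which block held two optimal elements. Elements of earlier blocks no longer fit into a full solution. Elements of later blocks fit, but their value overlaps with both of the remaining optimal elements. The main task is to construct an objective for which no feasible query exposes the special block in time. Nesting the blocks $L$ levels deep forces memory $\Omega_L(\log^LB)$ and keeps a gap of $\Omega(1/L)$ below $1/2$.

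Our algorithm keeps checkpoints and deletes one whenever an earlier checkpoint can take over its role. Each survivor sees the later survivors at only $O(1/\epsilon)$ dyadic scales of cost. This bounds their number.

The proofs of all lemmas appear in Appendix A.

## 2 Related Work

### 2.1 Streaming Algorithms Under a Knapsack Constraint

With memory $B\,\mathrm{polylog}\,B$ for fixed $\epsilon$, Huang, Kakimura and Yoshida [9] obtained ratio $4/11-\epsilon$ in one pass, and Huang and Kakimura [7] obtained $2/5-\epsilon$. Our lower bounds do not restrict algorithms with that much memory. Two passes give $1/2-\epsilon$ in space $O(\frac k\epsilon\log B)$ [6]. The single-pass result quoted above is Theorem 1.8 of [5].

Our algorithm borrows three ideas: branching on stand-ins for optimal elements [8], extending stored partial solutions by one element [12], and pruning checkpoints as in smooth histograms [2].

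### 2.2 Lower Bounds for Streaming Submodular Maximization

Hardness $1/2$ for a cardinality constraint was proved for feasible queries in [11] and for unrestricted queries in [4]. The latter paper also shows that infeasible queries help in a two-player protocol, where they raise the ratio from $1/2$ to $2/3$. For matroids of large rank and memory nearly linear in the rank, the optimal ratio is $0.3178\ldots$ [5].

The closest result to ours is Theorem 1.9 of [5]. It also uses blocks whose costs differ by tiny amounts, and it shows that cost precision trades off against memory. It concerns *non-monotone* objectives, large $k$ and polynomially many queries. Our objectives are monotone, $k=4$, and the number of queries is unlimited. We also use the fact that a discarded element can never be compared with later arrivals, as in the sliding-window diameter bound of [3].

## 3 Problem Statement

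Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be monotone and submodular, and write $f(X\mid S)=f(S\cup X)-f(S)$. The budget $B$ is an integer known in advance, and each element has a cost $c(e)\in[B]=\{1,\dots,B\}$. A set is *feasible* if its total cost is at most $B$. We write $O$ for a feasible set of maximum value and $k$ for the largest cardinality of a feasible set. Logarithms are binary unless a base is shown.

**Definition 3.1 (Feasible-query algorithm).** A feasible-query algorithm with buffer size $M$ makes one pass over the stream. When $e$ arrives, it learns $c(e)$ and may query $f$ on feasible subsets of the buffer together with $e$. It then retains at most $M$ of these elements. At the end it outputs a feasible subset of the buffer.

The algorithm has ratio $\alpha$ if its expected value is at least $\alpha f(O)$ on every fixed instance. Our lower bounds count only $M$. Our upper bound counts all stored elements and numbers.

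We write $\chi_e$ for the indicator of $e\in S$, and $x_+=\max\{x,0\}$.

## 4 The Lower Bound of 9/19

### 4.1 Instance Design

**Layout.** Both lower bounds use the following stream of $2N^2+N+1$ elements, which are named by their positions.

1. Phase 1 has $N$ *blocks*. Block $s$ is a batch $P_s$ followed by a batch $Q_s$, each of $N$ elements.
2. Phase 2 is a batch $R$ of $N$ elements.
3. Phase 3 is a single element $z$.

The *hidden parameters* are a uniformly random block $t$ and independent uniform elements $a\in P_t$, $b\in Q_t$ and $d\in R$. Elements other than $a,b,d,z$ are *ordinary*. An ordinary element of Phase 1 is *early* if it lies in block $t$ or before it, and *late* otherwise. Costs in Phase 1 do not depend on the hidden parameters. The other costs depend only on $t$.

**Costs.** Let $B\ge216$, $N=\lfloor\log_6B\rfloor-2$ and $U=\lfloor(B-1)/3\rfloor$, so that $U\ge10\cdot6^N$. For $s\in[N]$ put $\xi_s=6^{N+1-s}$. Elements of block $s$ cost $U+\xi_s$, elements of $R$ cost $U-2\xi_t$, and $c(z)=B-3U\in[3]$.

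**Objective.** Let $i$, $j$ and $p$ count the early elements, the late elements and the ordinary elements of $R$ in a set $S$. Put $u=(2-j)_+\,2^{1-p}$ and

$$
\begin{aligned}
f(S)={}&\min\{1,\ i+j+\chi_z\}+\min\{4,\ 4-u+2i+4\chi_z\}\\
&+\big(4-(1-\chi_d)u\big)+\min\{5,\ i+5\chi_a\}+\min\{5,\ i+5\chi_b\}.
\end{aligned}\tag{1}
$$

In Phase 1, every pair that an algorithm is likely to query has value 9. A triple would expose $a$: three early elements have value 11, while $a$ and two early elements have value 12. These triples are infeasible.

### 4.2 Theoretical Analysis

We first state what any hard instance with this layout must satisfy.

**Lemma 4.1.** *Suppose that every instance in a family with the above layout has optimum $v^*$ and satisfies the following conditions.*

- **(H1)** *There is a function $g$, independent of the hidden parameters, with $f(S)=g(S)$ for each feasible subset $S$ of Phase 1 of either of two kinds: $S$ has only ordinary elements, or $S$ consists of one of $a,b$ and zero or more early elements.*
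- **(H2)** *If $S$ is feasible and avoids block $t$ and $z$, then $f(S)$ is determined by $S$ and $t$.*
- **(H3)** *If $S$ is feasible and avoids block $t$ and $d$, then $f(S)\le v$.*

*Then every feasible-query algorithm with buffer size $M$ has ratio at most $v/v^*+4M/N$ on this family.*

The next two lemmas verify these conditions for our instance.

**Lemma 4.2.** *The set $\{a,b,d,z\}$ is feasible. Not counting $z$, a feasible set has at most three elements, at most two of them from Phase 1. If it meets a block before $t$, it has at most two elements besides $z$.*

**Lemma 4.3.** *The function (1) is monotone and submodular, with $f(\emptyset)=0$. It satisfies the hypotheses of Lemma 4.1 with $v=9$ and $v^*=19$.*

**Theorem 4.4.** *Let $B\ge216$. On instances with budget $B$ and $k=4$, every randomized feasible-query algorithm with buffer size $M$ has ratio at most*
$$\frac9{19}+\frac{4M}{\lfloor\log_6B\rfloor-2}.$$

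*Proof.* Lemma 4.2 gives $k=4$. Now apply Lemmas 4.1 and 4.3. □

Since $n=\Theta(N^2)$, ratio $9/19+\delta$ also requires $M=\Omega(\delta\sqrt n)$ when $B$ is unrestricted.

## 5 The Lower Bound Near 1/2

### 5.1 Instance Design

Fix positive integers $L,T$ with $B\ge3^{LT+8}$. We use the same layout with $N=T^L$ blocks, labeled by $[T]^L$ in lexicographic order. If labels $s,s'$ first differ in coordinate $\ell$, put $I(s,s')=L+1-\ell$. Put $I(s,s)=1$. For an element $e$ of block $s$, let $\alpha(e)=I(s,t)$ if $s\le t$, and $\alpha(e)=0$ otherwise. For a set, $\alpha$ denotes the sum over its elements.

**Costs.** Let $U=\lfloor(B-1)/23\rfloor$ and
$$\xi_s=27\sum_{\ell=1}^L3^{(L-\ell+1)T-s_\ell}.$$
Elements of $P_s$, $Q_s$ and $R$ cost $9U+\xi_s$, $8U+\xi_s$ and $6U-2\xi_t$, respectively. We call 9, 8 and 6 their *sizes*. Finally, $c(z)=B-23U\in[23]$.

**Objective.** The *overlap* of two elements is

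- $I(s,s')$, for an element of $P_s$ and an element of $Q_{s'}$;
- $L-\alpha(e)$, for an element $e$ of Phase 1 and an element of $R$;
- zero otherwise.

All overlaps lie in $[0,L]$. For $S$ not containing $z$, let $q(S)$ be $3L$ times its total size, minus the sum of the overlaps of its unordered pairs.

Let $S^\circ$ be the set of ordinary elements of $S$. Let $S_P$ and $S_Q$ be the parts of $S^\circ$ in the $P$-batches and the $Q$-batches. With $\gamma=67L-1$, define
$$H(S)=\begin{cases}\gamma&\text{if }z\in S\text{ or }|S^\circ|\ge4,\\ \min\{\gamma,\ q(S^\circ)\}&\text{otherwise,}\end{cases}$$
and
$$
\begin{aligned}
f(S)=H(S)&+\min\{28L,\ 28L\chi_a+\alpha(S_Q)\}+\min\{25L,\ 25L\chi_b+\alpha(S_P)\}\\
&+\min\Big\{18L,\ 18L\chi_d+\sum_{e\in S_P\cup S_Q}(L-\alpha(e))\Big\}.
\end{aligned}\tag{2}
$$

### 5.2 Theoretical Analysis

An early element can now fit into a full solution. However, it needs a late partner whose label departs from $t$ at an earlier coordinate, and such a pair has a large overlap.

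**Lemma 5.1.** *The set $\{a,b,d,z\}$ is feasible. Not counting $z$, a feasible set has at most three elements, at most two of them from Phase 1. If a feasible set $S$ avoids block $t$ and $z$, then $q(S)\le\gamma$.*

**Lemma 5.2.** *The function (2) is monotone and submodular, with $f(\emptyset)=0$. It satisfies the hypotheses of Lemma 4.1 with $v=69L-1$ and $v^*=138L-1$.*

**Theorem 5.3.** *Let $B\ge3^{LT+8}$. A randomized feasible-query algorithm with ratio $\frac12-\frac1{300L}$ on instances with budget $B$ and $k=4$ needs buffer size*
$$M\ge \frac{T^L}{13800\,L}.$$
*In particular, if $\epsilon\le1/300$ and $\epsilon\log B$ exceeds a sufficiently large absolute constant, then ratio $1/2-\epsilon$ requires $M\ge(\epsilon\log B)^{\Omega(1/\epsilon)}$.*

*Proof.* Lemma 5.1 gives $k=4$. By Lemmas 4.1 and 5.2, the ratio is less than $\frac12-\frac1{276L}+\frac{4M}{T^L}$. The first claim follows because $\frac1{276}-\frac1{300}=\frac1{3450}$.

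For the second claim, take $L=\lfloor1/(300\epsilon)\rfloor$ and $T=\lfloor(\log_3B-8)/L\rfloor$. Then $T=\Omega(\epsilon\log B)$, so $M\ge(T/13800)^L\ge(\epsilon\log B)^{L/2}$. □

## 6 The Matching Streaming Algorithm

### 6.1 Algorithm Design

Assume $k\le4$ and let $K=\lceil6/\epsilon\rceil$. At most four elements are *cheap*, meaning that they cost at most $B/5$. We store them and replay them after the stream, in nonincreasing order of cost.

For each $V\in\{2^i:i\in\mathbb Z\}$ we run one copy of the procedures below. The copy starts at the first element with singleton value at least $\theta=V/K$. It is discarded when a singleton value above $V$ appears. At most $1+\log K$ copies are active at once. We output the best feasible set evaluated.

Within a copy, the *level* of $e$ over $X$ is $\lambda(e\mid X)=\lfloor f(e\mid X)/\theta\rfloor\in\{0,\dots,K\}$. We write $\lambda(e)$ when $X=\emptyset$. The *record* of a level is the cheapest element of that level seen so far. A missing record has infinite cost. In the tuples below, levels and elements may repeat, and costs are added with multiplicity.

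**Algorithm 1: PairSketch.** Run the following for each ordered pair of levels over $\emptyset$. Let $x_1(\tau),x_2(\tau)$ be their records after arrival $\tau$, with costs $m_1(\tau),m_2(\tau)$. Put $\rho(\tau)=m_1(\tau)+m_2(\tau)$. At each time $\tau$ with $\rho(\tau)\le B$:

1. Open a *checkpoint* $\tau$, which stores $x_1(\tau)$, $x_2(\tau)$ and a table.
2. Update the table of every open checkpoint $\tau'$. For each $x\in\{x_1(\tau'),x_2(\tau')\}$ and each level $\lambda$, it holds the pair $(x,y)$, where $y$ is the cheapest element arriving at time $\tau'$ or later with $c(x)+c(y)\le B$ and $\lambda(y\mid x)=\lambda$, if there is one. The *saving* of this entry is $\rho(\tau')-c(x)-c(y)$.
3. Let $\tau_1<\dots<\tau_m$ be the open checkpoints, and put $D_{g,h}=\rho(\tau_g)-\rho(\tau_h)$. Look for $g<h<m$ such that no entry of $\tau_g$ has its saving in the open interval
$$\big(\tfrac12D_{g,h-1},\ D_{g,h+1}\big).\tag{3}$$
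If they exist, delete $\tau_h$ and the archives, if any, of the two gaps next to it. Store a copy of the current table of $\tau_g$ as the *archive* of the merged gap $(\tau_{h-1},\tau_{h+1})$. Repeat until no deletion applies.

The *sketch* consists of all pairs in the tables and archives.

**Algorithm 2: FeasibleStream.** Maintain PairSketch and a family of *seeds*, initially $\{\emptyset\}$. Seeds are never removed. For each $\beta\in\{B/5,2B/5,\dots,B\}$, run Two$(\emptyset)$ and Three.

- **Two$(X)$.** From its starting time on, inclusive, keep the records of the levels over $X$ among elements $e$ with $c(X)+c(e)\le\beta$. For each pair of levels, wait for the first time their records $y_1,y_2$ cost at most $\beta-c(X)$ in total. Then make $X\cup\{y_1\}$ and $X\cup\{y_2\}$ seeds.
- **Three.** For each triple of levels over $\emptyset$, wait for the first time their records $y_1,y_2,y_3$ cost at most $\beta$ in total. Then make every pair in the current sketch a seed, and start Two$(\{y_i\})$ for $i=1,2,3$.

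After these updates for an arrival $e$, evaluate $S\cup\{e\}$ for every seed $S$ for which this set is feasible.

### 6.2 Theoretical Analysis

We say that $\{x\}$ *mimics* $\{o\}$ if $\lambda(x)=\lambda(o)$. A pair $(x,y)$ mimics a two-element set $W$ if $W$ can be ordered as $o,o'$ with $\lambda(x)=\lambda(o)$ and $\lambda(y\mid x)=\lambda(o'\mid x)$. The empty set mimics itself. If $S$ mimics $W$, then
$$f(W\mid S)\le f(S)+2\theta.\tag{4}$$
For a pair, this follows from $f(W\mid S)\le f(o\mid\emptyset)+f(o'\mid x)\le f(x\mid\emptyset)+f(y\mid x)+2\theta$. The other cases are immediate.

We first show that the sketch holds a stand-in for every feasible pair, and that it is small.

**Lemma 6.1.** *At all times, for any two elements seen so far with total cost at most $B$, the sketch contains a pair that mimics them and costs no more.*

**Lemma 6.2.** *PairSketch stores $(2+K^{-1}\log B)^{O(K)}$ elements and numbers.*

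Next, the seeds supply stand-ins for all but one element of a small set.

**Lemma 6.3.** *Let $W$ consist of one, two or three elements seen by the copy, with $c(W)\le\beta$. Then there are $o\in W$ and a seed $S$, created no later than the arrival of $o$, such that $S$ mimics $W\setminus\{o\}$ and $c(S)+c(o)\le\beta$. If $|W|\le2$, this holds without Three and PairSketch.*

**Theorem 6.4.** *Let $\epsilon\in(0,1/2)$. On instances with $k\le4$, FeasibleStream is a deterministic feasible-query algorithm with ratio $1/2-\epsilon$ and space $(2+\epsilon\log B)^{O(1/\epsilon)}$. On instances with $k\le3$, omitting Three and PairSketch gives the same ratio in space $\mathrm{poly}(1/\epsilon)$.*

*Proof.* All queries are feasible by construction. The sketch is copied into the seeds $O(K^3)$ times, and all other data take space $\mathrm{poly}(K)$. Lemma 6.2 therefore gives the space bounds.

Assume the largest singleton value $\mu$ is positive, since otherwise $f$ is zero. Consider the copy with $\mu\le V<2\mu$, for which $\theta\le2f(O)/K$. Regard cheap elements as arriving at their replay. Let $O'=\{o_1,\dots,o_r\}$ be the elements of $O$ seen by this copy, in order of arrival. Then $f(O')\ge f(O)-4\theta$. If $r\le1$, the empty seed gives value at least $f(O')$, which suffices. Suppose $r\ge2$.

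If $o_r$ is cheap, it is a cheapest element of $O'$, and we take $\beta=B$. Otherwise no element of $O'$ is cheap, and we take the least multiple $\beta$ of $B/5$ with $\beta\ge B-c(o_r)$. In both cases $W=O'\setminus\{o_r\}$ has $c(W)\le\beta$, and $\beta-c(o)+c(o_r)\le B$ for all $o\in W$.

Take $S$ and $o$ from Lemma 6.3. Both $S\cup\{o\}$ and $S\cup\{o_r\}$ are feasible, and both are evaluated. By (4),
$$
\begin{aligned}
f(O')&\le f(S)+f(W\setminus\{o\}\mid S)+f(o\mid S)+f(o_r\mid S)\\
&\le f(S\cup\{o\})+f(S\cup\{o_r\})+2\theta.
\end{aligned}
$$
So the output has value at least $f(O)/2-3\theta\ge(1/2-\epsilon)f(O)$. When $k\le3$ we have $|W|\le2$, which gives the last claim. □

## 7 Conclusion

A single-pass algorithm for the SMKC problem cannot combine a ratio arbitrarily close to $1/2$, feasible queries, and memory bounded in terms of $k$ and $\epsilon$. For $k=4$, small $\epsilon$ and large $\epsilon\log B$, the space needed for ratio $1/2-\epsilon$ with feasible queries is $(\epsilon\log B)^{\Theta(1/\epsilon)}$. We do not know whether $9/19$ is the exact threshold for budget-independent memory, or whether larger $k$ forces a larger exponent.

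## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Fix the algorithm's random bits. On answers that fit no instance, let it behave arbitrarily within Definition 3.1. Define a *reference run* of Phase 1 by answering all queries with $g$. This run is independent of the hidden parameters. Hence each of the following events has probability at most $M/N$:

1. Its buffer contains $a$ at the end of $P_t$.
2. Its buffer contains $b$ at the end of $Q_t$.
3. Its buffer meets block $t$ at the end of Phase 1.

For each $t$ for which event 3 fails, continue the run through Phase 2 with the answers given by (H2). This continuation depends only on $t$. So a fourth event, that its buffer contains $d$ at the end of Phase 2, also has probability at most $M/N$.

Suppose that none of the four events occurs. In the reference run, a query containing $a$ is made during $P_t$. A query containing $b$ is made during $Q_t$, after $a$ has been discarded. In both cases the other queried elements are early. Thus (H1) covers every query of Phase 1, and (H2) covers every query of Phase 2. By induction on the queries, the real run equals the reference run until $z$ arrives.

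The output then avoids block $t$ and $d$, so its value is at most $v$ by (H3). The expected value over the hidden parameters is therefore at most $v+4Mv^*/N$. After averaging over the random bits, some fixed instance satisfies the same bound. □

### A.2 Proof of Lemma 4.2

The set $\{a,b,d,z\}$ costs exactly $B$, and $B\le3U+3$. Among elements other than $z$:

- any four cost at least $4U-8\cdot6^N\ge3U+12$;
- any three from Phase 1 cost at least $3U+18$;
- any three that include one from a block before $t$ cost at least $(U+6\xi_t)+2(U-2\xi_t)\ge3U+12$. □

### A.3 Proof of Lemma 4.3

**Submodularity.** Nonnegative, nonincreasing, supermodular set functions are closed under products. Indeed, writing $S+e$ for $S\cup\{e\}$,
$$(\phi\psi)(S)-(\phi\psi)(S+e)=[\phi(S)-\phi(S+e)]\,\psi(S)+\phi(S+e)\,[\psi(S)-\psi(S+e)],$$
and every factor on the right is nonnegative and nonincreasing in $S$.

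The functions $(2-j)_+$, $2^{1-p}$ and $1-\chi_d$ belong to this class. So do $u$ and $(1-\chi_d)u$. Sums and truncations at a constant preserve monotone submodularity, so (1) is monotone and submodular. It vanishes at $\emptyset$. Every term is maximal at $\{a,b,d,z\}$, so $v^*=1+4+4+5+5=19$.

**(H1).** Let $x,x'$ be early and $y,y'$ late. The five terms of (1) are as follows.

| $S$ | Terms | $f(S)$ |
|---|---|---|
| $x$ | $1+2+0+1+1$ | 5 |
| $y$ | $1+2+2+0+0$ | 5 |
| $a$ | $0+0+0+5+0$ | 5 |
| $x,x'$ | $1+4+0+2+2$ | 9 |
| $x,y$ | $1+4+2+1+1$ | 9 |
| $y,y'$ | $1+4+4+0+0$ | 9 |
| $x,a$ | $1+2+0+5+1$ | 9 |

The element $b$ is symmetric to $a$. By Lemma 4.2, we can take $g(S)=0,5,9$ for $|S|=0,1,2$.

**(H2).** Let $S$ be feasible and avoid block $t$ and $z$. Put $r=|S\cap R|$. The case $r=0$ follows from (H1), so let $r\ge1$.

If $S$ contains an early element, Lemma 4.2 shows that it is a pair. Its value is $1+4+2+1+1=9$ when $d\notin S$, and $1+2+4+1+1=9$ when $d\in S$.

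Otherwise $i=0$. Whether $d\notin S$ and $p=r$, or $d\in S$ and $p=r-1$, formula (1) gives
$$f(S)=\min\{1,j\}+8-(2-j)_+\,2^{2-r}.$$

**(H3).** Let $S$ be feasible and avoid block $t$ and $d$. The first two terms of (1) total at most 5, and the last three total $4-u+2i$. It suffices to show $u\ge2i$. This is clear for $i=0$. If $i=1$, Lemma 4.2 gives $j+p\le1$, so $u\ge2$. If $i=2$, it gives $j=p=0$, so $u=4$. □

### A.4 Proof of Lemma 5.1

The set $\{a,b,d,z\}$ costs exactly $B$, and $B\le23U+23$. Put $E=27\cdot3^{LT}$. Then $2\xi_t<E$ and $U\ge5E$. A set of total size at least 24 has a subset of at most four elements with total size at least 24. That subset costs at least $24U-4E>B$. So feasible sets have total size at most 23, which gives the cardinality claims.

Now let $S$ be feasible and avoid block $t$ and $z$. If its size is at most 22, then $q(S)\le66L\le\gamma$. The only way to obtain size 23 is $9+8+6$. In that case $S$ consists of some $e\in P_s$, some $e'\in Q_{s'}$ and an element of $R$, and
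$$q(S)=67L-I(s,s')+\alpha(e)+\alpha(e').$$
It remains to prove
$$I(s,s')\ge\alpha(e)+\alpha(e')+1.\tag{5}$$

Feasibility gives $\xi_s+\xi_{s'}-2\xi_t\le23$. The left side is a multiple of 27, so $\xi_s+\xi_{s'}\le2\xi_t$.

Let $\ell$ be the first coordinate in which $s$ or $s'$ differs from $t$. In base 3, the sums $(\xi_s+\xi_{s'})/27$ and $2\xi_t/27$ involve no carries. They agree on the digits belonging to coordinates before $\ell$. If $\min\{s_\ell,s'_\ell\}<t_\ell$, the first sum would be larger. Hence $s_\ell,s'_\ell\ge t_\ell$.

One of these inequalities is strict. Since (5) is symmetric, assume $s'_\ell>t_\ell$, so that $\alpha(e')=0$. If $s>t$, then $\alpha(e)=0$ and (5) holds. Otherwise $s_\ell=t_\ell$, and $s$ first differs from $t$ after coordinate $\ell$. Then $\alpha(e)\le L-\ell=I(s,s')-1$. □

### A.5 Proof of Lemma 5.2

**Submodularity.** The last three terms of (2) are truncated nonnegative modular functions, so only $H$ needs checking.

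Any four ordinary elements have $q\ge72L>\gamma$. Indeed, four elements of $R$ have $q=72L$, and any other four have $q\ge78L-6L$. Also, if $|S^\circ|\le3$ and $e\notin S$ is ordinary, then $q(e\mid S^\circ)\ge18L-3L>0$. It follows that
$$H(e\mid S)=\min\{\gamma-H(S),\ q(e\mid S^\circ)\}\quad\text{when }|S^\circ|\le3,$$
and $H(e\mid S)=0$ otherwise. Further, $H(z\mid S)=\gamma-H(S)$, and $a,b,d$ have marginal zero.

All these marginals are nonnegative, so $H$ is monotone. They are nonincreasing in $S$ because $H$ is monotone and overlaps are nonnegative. Clearly $f(\emptyset)=0$. Every term of (2) is maximal at $\{a,b,d,z\}$, so $v^*=\gamma+71L=138L-1$.

**(H1) and (H2).** Let $g(S)$ be $q(S)$ plus $L$ times the number of Phase 1 elements in $S$. It depends only on $S$ and $t$, and on Phase 1 it does not depend on $t$. We show that $f=g$ on all sets named in (H1) and (H2).

First let such a set $S$ be ordinary. Then $q(S)\le\gamma$: within Phase 1 we have $q(S)\le54L$, and otherwise Lemma 5.1 applies. So $H(S)=q(S)$. Each of the at most two Phase 1 elements contributes exactly $L$ to the last three terms of (2), and no cap is reached. Thus $f(S)=g(S)$.

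Every other set in question arises from such an ordinary set $S$ in one of three ways.

- Adding $a$ to a set of early elements raises both $f$ and $g$ by $28L-\alpha(S_Q)$.
- Adding $b$ to a set of early elements raises both by $25L-\alpha(S_P)$.
- Adding $d$ raises both by $18L-\sum_{e\in S_P\cup S_Q}(L-\alpha(e))$.

**(H3).** A feasible set avoiding block $t$ and $d$ has at most two Phase 1 elements. Its value is at most $\gamma+2L=69L-1$. □

### A.6 Proof of Lemma 6.1

Let $o_1,o_2$ arrive at times $t_1<t_2$, and consider the run of PairSketch for their levels. We have $\rho(t_2)\le B$. The first and the latest checkpoints are not deleted, so $\tau_1\le t_2\le\tau_m$.

Suppose an open checkpoint $\tau\le t_2$ has $m_1(\tau)\le c(o_1)$. Then $o_2$ was a candidate for its entry indexed by $x_1(\tau)$ and $\lambda(o_2\mid x_1(\tau))$, and this entry is the required pair. The same argument, with the roles exchanged, applies if an open checkpoint $\tau\le t_1$ has $m_2(\tau)\le c(o_2)$.

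Suppose neither case occurs. Then no open checkpoint lies in $[t_1,t_2]$. So both arrivals lie strictly inside one gap $(\tau',\tau'')$, and
$$c(o_1)<m_1(\tau'),\qquad c(o_2)<m_2(\tau'),\qquad\rho(\tau'')\le c(o_1)+c(o_2).$$
This gap was formed by a deletion after both arrivals. Its archive was copied from a checkpoint $\tau\le\tau'$. Put $D'=\rho(\tau)-\rho(\tau')$ and $D''=\rho(\tau)-\rho(\tau'')$.

One of the two record costs fell by at least $D'/2$ between $\tau$ and $\tau'$. The cases are symmetric, so suppose it was $m_2$. With $x=x_1(\tau)$,
$$c(x)+c(o_2)<\rho(\tau)-D'/2\le B.$$
Hence the archived entry indexed by $x$ and $\lambda(o_2\mid x)$ exists and has saving greater than $D'/2$. By (3), its saving is at least $D''$. It mimics $\{o_1,o_2\}$ and costs at most $\rho(\tau'')\le c(o_1)+c(o_2)$. □

### A.7 Proof of Lemma 6.2

Consider one pair of levels at a moment when no deletion applies. Call $\lfloor\log x\rfloor$ the *scale* of $x>0$, and fix $g$.

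For an entry of $\tau_g$ with saving $\sigma$, the indices $h$ for which (3) contains $\sigma$ form an interval, since $D_{g,h}$ is nondecreasing in $h$. Every such index except the first and last has $\sigma<D_{g,h}<2\sigma$. So these indices account for at most four scales of $D_{g,h}$. There are at most $2(K+1)$ entries, and their intervals cover all $g<h<m$. The positive numbers $D_{g,h}$ therefore have at most $J=8(K+1)+1$ scales.

Taking $g=h-1$ shows that $D_{h-1,h+1}>0$. Hence $m\le2|Z|$, where $Z\subseteq[B]$ is the set of values $\rho(\tau_h)$.

Write the members of $Z$ with $w=\lfloor\log B\rfloor+1$ bits. For $r\in Z$, let $\pi(r)$ be the set of positions $p$ at which $r$ has a one while some member of $Z$ agrees with $r$ above $p$ and has a zero at $p$. The map $\pi$ is injective: the highest position where two members differ belongs to the set of the larger one only.

Let $\pi(r)=\{p_1<\dots<p_\nu\}$, with witnesses $r_1,\dots,r_\nu\in Z$. Then $0<r-r_i<2^{p_i+1}$. For $i\ge2$ we also have $r-r_i>(r\bmod2^{p_i})\ge2^{p_{i-1}}$. So $r-r_1,r-r_3,\dots$ have distinct scales, and $\nu\le2J$. Therefore
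$$|Z|\le\sum_{\nu\le2J}\binom w\nu\le\binom{w+2J}{2J}\le\Big(3+\frac{3w}{2J}\Big)^{2J}.$$

Each checkpoint and each gap takes space $O(K)$. There are $(K+1)^2$ pairs of levels, and an arrival adds at most one checkpoint to each before deletions. The bound follows. □

### A.8 Proof of Lemma 6.3

We use the following exchange argument. Let $u_1,\dots,u_r$, with $r\ge2$, arrive in this order and cost at most $\beta'$ in total. Let $\tau$ be the first time at which the records $y_1,\dots,y_r$ of their levels cost at most $\beta'$ in total. This happens no later than the arrival of $u_r$.

*Claim.* If $u_2$ arrives at time $\tau$ or later, there is an $i$ such that $c(y_i)+\sum_{j\ne i}c(u_j)\le\beta'$ and every $u_j$ with $j\ne i$ arrives at time $\tau$ or later.

If $u_1$ has arrived by time $\tau$, then $c(y_1)\le c(u_1)$ and $i=1$ works. Otherwise all the $u_j$ arrive after $\tau$. The $r$ candidate costs then sum to $\sum_ic(y_i)+(r-1)\sum_jc(u_j)\le r\beta'$, so one of them is at most $\beta'$. This proves the claim.

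If $|W|=1$, use the empty seed. If $|W|=2$, apply the claim to the records of Two$(\emptyset)$.

Now let $W=\{u_1,u_2,u_3\}$, and let $\tau$ be the time at which Three acts on their levels. If $u_2$ arrived before $\tau$, Lemma 6.1 gives a seed, created at time $\tau$, that mimics $\{u_1,u_2\}$ and costs no more. Take $o=u_3$.

Otherwise the claim, with $\beta'=\beta$, gives an index $i$. The procedure Two$(\{y_i\})$, started at time $\tau$, considers both remaining elements of $W$. Apply the claim to them, with levels over $\{y_i\}$ and $\beta'=\beta-c(y_i)$. This gives a seed $S=\{y_i,y\}$ that mimics $u_i$ together with one remaining element. It is created no later than the arrival of the other remaining element $o$, and $c(S)+c(o)\le\beta$. □
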